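# Majority Rule That Resists Choice Set Optimization Under Ranking Models of Discrete Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding alternatives to a choice set can change what a group decides, even when the additions are almost never selected. Earlier work asks how to find such alternatives. We ask whether a group making one, possibly random, decision can limit their influence without giving up majority rule. It can if individuals choose according to random rankings, as in the multinomial logit, nested logit, and elimination-by-aspects models. For such groups, we give a Condorcet-consistent, Pareto-efficient, clone-proof rule that uses only choice shares on sets of two or three items. Additions that win with total probability $\delta$ shift the voters' outcome percentiles by at most $\sqrt\delta$ in root mean square. They shift expected utilities, normalized to $[0,1]$, by at most $(3\delta)^{1/3}$ on average. Neither bound depends on the number of items or individuals.

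We also prove three lower bounds for Condorcet-consistent rules. The order $\sqrt\delta$ is optimal, even under the multinomial logit. Rules that use only pairwise shares admit no size-independent bound on either shift that vanishes with $\delta$. Under the context-dependent random utility model, no rule admits such a bound on a choice-based version of the utility shift.

## 1. Spoilers and defending a group's decision

Whoever controls the available options has some control over the outcome. Tomlinson and Benson (2020) made this an optimization problem: given a base set $C$ and a choice model for each member of a group, find additional alternatives $Z$ that create agreement, create disagreement, or promote an item. One of their motivations was to understand a group's exposure to an adversary. They left open the setting in which the members must arrive at a single decision.

In that setting, the group gets to choose its decision rule. It cannot expect additions to have no effect, since an excellent new option ought to win. The concern is with *spoilers*, which have a large effect although they rarely win. We therefore compare the effect of $Z$ with the probability $\delta$ that the group selects an item of $Z$.

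Majority rule appears to invite spoilers. A rule is *Condorcet-consistent* if it selects an item that beats all others by majority whenever there is one. Suppose that a small fraction $\gamma$ of the group ranks $x\succ y\succ z$, and the rest is split evenly between $y\succ z\succ x$ and $z\succ x\succ y$. Majorities then cycle. Whichever item a deterministic Condorcet-consistent rule selects, removing one of the two losers changes its decision.

The standard randomized solution, maximal lotteries (Fishburn, 1984), does little better here. It selects $x$ from $\{x,y\}$, but gives $x,y,z$ probabilities $\gamma,1-2\gamma,\gamma$ once $z$ is added. An alternative that almost never wins has reversed the decision.

We show that this can be avoided whenever individuals choose according to random rankings. Our rule combines majority votes with choices from three-item sets and satisfies

$$
(\text{percentile shift caused by }Z)^2\;\le\;\Pr(\text{the group selects an item of }Z)
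$$

for every such group and all $C$ and $Z$ (Theorem 4). The percentile shift, defined in Section 3, controls the change in any item's probability and the average change in the voters' expected utilities. The bound holds against an adversary with unlimited computation and any number of alternatives. The rule is also Condorcet-consistent, Pareto-efficient, and clone-proof, and it can be approximated in polynomial time (Theorems 5 and 6).

We first establish the limits on what any Condorcet-consistent rule can achieve. The square root is unavoidable, even under the multinomial logit (Theorem 1). No size-independent bound on the percentile shift can vanish with $\delta$ if the rule sees only pairwise shares (Theorem 2). Thus, sets of size three are both necessary and sufficient. Finally, the utility guarantee does not extend to individuals with unrestricted context effects (Theorem 3).

### 1.1. Related work

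Tomlinson and Benson (2020) study the complexity of choice set interventions, as Bartholdi et al. (1992) did for elections. We instead bound what an intervention can accomplish.

The classical axiom against spoilers is *regularity*: additions never raise the probability of an existing item. Under a regular rule, the outcome moves by exactly $\delta$ in total variation. Pattanaik and Peleg (1986) showed that regularity, together with efficiency and independence conditions, essentially forces random dictatorship.

Weaker axioms cover special additions, such as clones (Tideman, 1987). Maximal lotteries are clone-proof and remain maximal when items of probability zero are removed (see Brandl et al., 2016), but the example above shows that the latter property does not extend to small probabilities. Among recent rules, robust lotteries tolerate weakened clones (Khalaf et al., 2026). The Smith Random Ballot (2026) ignores items outside the top cycle but can be affected by other losers. We know of no earlier Condorcet-consistent rule with a size-independent guarantee against arbitrary additions of small probability.

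Our rule combines two known games. One is the majority game of Laffond et al. (1993). The other defines stable lotteries (Cheng et al., 2020; Charikar et al., 2025), in which a challenger faces several independent draws. Shah (2026) mixes such games over the number of draws, and Charikar et al. show that triples improve on pairs for metric distortion. Our analysis uses an identity from Lehmann's (1951) two-sample test, in the manner of uniqueness proofs for monotone games (Rosen, 1965). The tournament in our lower bounds adapts von Neumann's symmetrization of zero-sum games (see Gale et al., 1950).

## 2. Background and preliminaries

Let $\mathcal U$ be a finite universe of items and $A$ a group of $n$ individuals. Individual $a$ chooses $x$ from $S\subseteq\mathcal U$ with probability $\Pr(a\gets x\mid S)$. The *share* of $x$ in $S$ is

$$\pi(x\mid S)=\frac1n\sum_{a\in A}\Pr(a\gets x\mid S).$$

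**Ranking models.** In a ranking model, each individual draws a strict ranking of $\mathcal U$ from a distribution that does not depend on $S$, and chooses the best available item. A *random voter* is a uniformly random individual together with a draw of that individual's ranking. Three of the four models studied by Tomlinson and Benson have this form.

- The multinomial logit (MNL) sorts items by utilities $u_a(x)$ plus independent Gumbel noise. In particular, $\Pr(a\gets y\mid\{x,y\})=\ell(u_a(y)-u_a(x))$, where $\ell(t)=1/(1+e^{-t})$.
- Their nested logit sorts the children of each tree node in this way and ranks the leaves in depth-first order.
- Elimination-by-aspects gives each aspect an independent exponential clock whose rate is its utility. Two items are compared on the earliest aspect that separates them, with remaining ties broken at random.

**Context-dependent random utility model (CDM).** In the CDM, each item $z$ exerts a pull $\rho_a(z,x)$ on each item $x$, and

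$$\Pr(a\gets x\mid S)\propto\exp\Big(u_a(x)+\sum_{z\in S}\rho_a(z,x)\Big).$$

This is generally not a ranking model.

**Majorities.** For distinct items, $x$ *beats* $y$ if $\pi(x\mid\{x,y\})>1/2$. Set $M(x,y)=1$ if $x$ beats $y$, $M(x,y)=-1$ if $y$ beats $x$, and $M(x,y)=0$ otherwise. The matrix $M$ is skew-symmetric. A *Condorcet winner* of $S$ is an item of $S$ that beats all the others.

Every finite tournament is the strict majority relation of some finite list of rankings (McGarvey, 1953). Replacing each ranking by an MNL individual with sufficiently large utility gaps preserves strict majorities. Hence every tournament is the majority relation of an MNL group.

**Rules.** A *lottery* is a probability distribution over items. A *rule* $F$ assigns a lottery $F(S)$ on $S$ to every group and nonempty choice set, in every finite universe. It is *Condorcet-consistent* if Condorcet winners receive probability one. It is *pairwise* if it depends on the group only through $n$ and the shares on two-item sets. Maximal lotteries and the Copeland, Kemeny, Schulze, and ranked pairs rules are pairwise, provided their tie-breaking uses no further information about the group.

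## 3. Measuring the influence of a choice set

An *intervention* adds a set $Z\subseteq\mathcal U\setminus C$ to a nonempty base set $C$. When discussing an intervention, we write

$$p=F(C\cup Z),\qquad q=F(C),\qquad \delta=p(Z).$$

We measure the difference between $p$ and $q$ from the voters' point of view.

**Percentile shift.** Fix a ranking, list the items from worst to best, and assign the $j$th item the interval $[j-1,j]$. Spread each probability $p(x)$ uniformly over the interval of $x$, and let $P$ be the resulting cumulative distribution function. Thus $P(t)$ is the percentile of position $t$ among the outcomes of $p$. Define $Q$ from $q$ in the same way, and let $H=(P+Q)/2$. The *percentile shift* $d(p,q)\ge0$ is given by

$$d(p,q)^2=\mathbb E\int (P-Q)^2\,dH,$$

where the expectation is over a random voter. In words, we draw an outcome from one of the two lotteries and ask how much its percentile differs between them.

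**Welfare shift.** For a fixed ranking, let $\kappa=\max|P-Q|$. This equals the largest value of $|\mathbb E_p v-\mathbb E_q v|$ over utilities $v:\mathcal U\to[0,1]$ that are nondecreasing in the ranking. Indeed, such utilities are mixtures of indicators of upper sets, and $|P-Q|$ attains its maximum at an integer. The *welfare shift* is $W(p,q)=\mathbb E\kappa$.

**Lemma 1.** *Under a ranking model, for all lotteries $p,q$ and every item $x$,*

$$W(p,q)^3\le3d(p,q)^2,\qquad |p(x)-q(x)|^3\le12d(p,q)^2,\qquad |p(x)-q(x)|\le2W(p,q).$$

*Proof.* Fix a ranking and let $G=P-Q$. This function is continuous, piecewise linear, and zero at both ends. Write $\alpha=\max G\ge0$ and $\beta=-\min G\ge0$. Since $|G'|\le2H'$,

$$\int G^2\,dH\ge\frac16\int|(G^3)'|\,dt\ge\frac{\alpha^3+\beta^3}{3}.$$

The right side is at least $\kappa^3/3$ and at least $(\alpha+\beta)^3/12$. Across the interval of $x$, the function $G$ changes by $p(x)-q(x)$, so $|p(x)-q(x)|\le\alpha+\beta\le2\kappa$. Take expectations, using Jensen's inequality for the first claim. ∎

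**Benchmark shift.** For individuals who have no rankings, we need a measure based on choices alone. Given a benchmark item $y$, let

$$g_a(y)=\sum_x\big(p(x)-q(x)\big)\Pr(a\gets y\mid\{x,y\}),$$

where we read the choice probability as $1/2$ when $x=y$. This is the change in how often $a$ would take $y$ over the group's decision. The *benchmark shift* is

$$W_{\rm b}(p,q)=\frac1n\sum_a\max_{y\in\mathcal U}|g_a(y)|.$$

Under a ranking model, $g_a(y)$ is the mean of $P-Q$ over $a$'s ranking and a uniform point in the interval of $y$. Jensen's inequality then gives

$$W(p,q)\ge W_{\rm b}(p,q),\qquad d(p,q)^2\ge\frac1n\sum_a\mathbb E_{y\sim(p+q)/2}\,g_a(y)^2.\tag{1}$$

## 4. Impossibility results

The results in this section place no computational limits on the rule. Apart from the pairwise restriction in Theorem 2, the rule may use full knowledge of the group, including its preferences over items that are not offered. We begin by naming the most blatant kind of failure.

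**Definition 1.** An intervention is an *$\eta$-upset* if $C$ has a Condorcet winner $y$ and $p(C\setminus\{y\})\ge1-\eta$.

An $\eta$-upset has $\delta\le\eta$ and $p(y)\le\eta$. We construct a tournament in which any rule that avoids upsets must be sensitive to some other intervention.

Fix $\eta\in(0,1)$ and an integer $K\ge2$, and let $r=\lceil8/\eta\rceil$. The items are triples

$$(i,s,w)\in[K]\times[r]\times[r]^K.$$

Think of $i$ as a question, $s$ as its correct answer, and $w$ as a list of attempted answers to all $K$ questions. Item $(i,s,w)$ *answers* item $(i',s',w')$ if $w_{i'}=s'$. In the tournament $\mathcal T_{K,r}$, an item $x$ beats $x'$ whenever $x$ answers $x'$ and $x'$ does not answer $x$. All other pairs are oriented arbitrarily. Let $B_{i,s}$ be the set of items whose list has $s$ in position $i$.

**Lemma 2.** *Suppose that a group has majority relation $\mathcal T_{K,r}$ and that a rule $F$ has no $\eta$-upset for this group. Then there are an intervention with $|C|\le Kr^K$, a set $B=B_{i,s}$, and an item $y\in Z$ with the following property. If $N$ is the set of items of $C\cup Z$ that $y$ does not beat, including $y$ itself, then*

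$$\delta\le2/K,\qquad N\subseteq B,\qquad p(N)>\eta,\qquad q(B)\le\eta/4.$$

*Proof.* For $\sigma\in[r]^K$, let

$$S_\sigma=\{(j,\sigma_j,w):j\in[K],\ w\in[r]^K\}.$$

Let $Z_{\sigma,i}$ consist of the items of $S_\sigma$ with first coordinate $i$, and let $C_{\sigma,i}=S_\sigma\setminus Z_{\sigma,i}$.

Choose $\sigma$ and $i$ independently and uniformly. For each $\sigma$, the $K$ sets $Z_{\sigma,i}$ partition $S_\sigma$. Also, $C_{\sigma,i}$ does not depend on $\sigma_i$, and the $r$ sets $B_{i,s}$ partition the universe. Therefore

$$\mathbb E\Big[K\cdot F(S_\sigma)(Z_{\sigma,i})+r\cdot F(C_{\sigma,i})(B_{i,\sigma_i})\Big]=2.$$

Fix $\sigma,i$ for which the expression in brackets is at most $2$. Take $C=C_{\sigma,i}$, $Z=Z_{\sigma,i}$, and $B=B_{i,\sigma_i}$. Then $\delta\le2/K$ and $q(B)\le2/r\le\eta/4$.

The item $y=(i,\sigma_i,\sigma)$ answers every item of $S_\sigma$, and only items of $B$ answer $y$. So $y$ beats all of $S_\sigma\setminus B$, which gives $N\subseteq B$. Finally, $y$ is the Condorcet winner of $(S_\sigma\setminus N)\cup\{y\}$. If $p(N)\le\eta$, then adding $N\setminus\{y\}$ to this set would be an $\eta$-upset. ∎

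### 4.1. The square root is unavoidable

Lemma 2 moves a constant amount of probability into one of the sets $B_{i,s}$, but we cannot tell in advance which one. We therefore add individuals who care slightly about all of them.

**Theorem 1.** *For every Condorcet-consistent rule, there is a constant $c>0$ such that the following holds. For every $\varepsilon\in(0,1]$, some MNL group and intervention have $\delta\le\varepsilon$ and*

$$\min\{d(p,q),W(p,q)\}\ge c\sqrt\varepsilon.$$

*Proof.* In an $\eta$-upset with $\eta\le1/8$, the Condorcet winner loses probability at least $7/8$. Both shifts are then at least $1/5$ by Lemma 1. If MNL groups admit such upsets for arbitrarily small $\eta$, we are done. Otherwise, fix $\eta\in(0,1/8]$ for which they admit none.

Let $K=\lceil2/\varepsilon\rceil\le3/\varepsilon$ and $\theta=\sqrt{\eta/(8K)}$. Form a group from two parts, replicating individuals so that the parts have equal size. The first part is an MNL group with majority relation $\mathcal T_{K,r}$. The second has one MNL individual for each sign array $\xi\in\{\pm1\}^{[K]\times[r]}$, with utilities

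$$u_\xi(i,s,w)=\theta\sum_{j=1}^K\xi_{j,w_j}.$$

Individuals $\xi$ and $-\xi$ cancel in every pairwise vote, so the whole group has majority relation $\mathcal T_{K,r}$. Lemma 2 gives an intervention with $\delta\le\varepsilon$ and a set $B=B_{i,s}$ with $p(B)-q(B)\ge\eta/2$.

Take $\xi$ uniformly at random and put $\zeta=\xi_{i,s}$. For any two items $x,y$, we can write

$$u_\xi(y)-u_\xi(x)=\theta\zeta e+V,\qquad e=\mathbf1_B(y)-\mathbf1_B(x),$$

where $V$ is independent of $\zeta$ and is a sum of at most $2K$ independent terms $\pm\theta$. Let $\tau$ be independent and uniform on $[-1,1]$. Since $e\in\{-1,0,1\}$,

$$\mathbb E\big[\zeta\,\ell(\theta\zeta e+V)\big]=\tfrac12\mathbb E\big[\ell(V+\theta e)-\ell(V-\theta e)\big]=\theta e\,\mathbb E\,\ell'(V+\theta\tau).$$

We have $\ell'(t)=\frac14(1-\tanh^2(t/2))$, so $|\ell'(t)-\frac14|\le t^2/16$. Moreover, $\mathbb E(V+\theta\tau)^2\le4K\theta^2=\eta/2$. Hence

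$$\Big|\mathbb E\big[\zeta\,\ell(u_\xi(y)-u_\xi(x))\big]-\tfrac\theta4\big(\mathbf1_B(y)-\mathbf1_B(x)\big)\Big|\le\frac{\theta\eta}{32}.$$

Now sum over $x$ with coefficients $p(x)-q(x)$. These coefficients sum to zero, and their absolute values sum to at most $2$. For every item $y$, we obtain

$$\mathbb E|g_\xi(y)|\ge\big|\mathbb E[\zeta g_\xi(y)]\big|\ge\frac\theta4\big(p(B)-q(B)\big)-\frac{\theta\eta}{16}\ge\frac{\theta\eta}{16}.$$

The second part is half of the group. By (1), both shifts are at least $\theta\eta/32\ge\eta^{3/2}\sqrt\varepsilon/160$. ∎

### 4.2. Pairwise rules

Against a pairwise rule, we can decide what the added individuals care about after seeing where the probability moves.

**Theorem 2.** *For every Condorcet-consistent pairwise rule, there is a constant $c>0$ such that the following holds. For every $\varepsilon\in(0,1]$, some MNL group and intervention have $\delta\le\varepsilon$ and $\min\{d(p,q),W(p,q)\}\ge c$.*

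*Proof.* As in Theorem 1, we may fix $\eta\in(0,1/8]$ for which MNL groups admit no $\eta$-upset. Let $K=\lceil2/\varepsilon\rceil$. Take half of the group to be an MNL group with majority relation $\mathcal T_{K,r}$. Give a quarter of the group a utility function $u$, and give the last quarter $-u$. The pairwise shares do not depend on $u$, so neither do the rule's lotteries.

Apply Lemma 2 with $u=0$ to obtain $\delta\le\varepsilon$ and $p(B)-q(B)\ge\eta/2$. Now change $u$ to $R\mathbf1_B$. For large $R$, a random voter ranks $B$ entirely above or entirely below its complement with probability at least $1/4$. Every such voter has $\kappa\ge\eta/2$. Thus $W(p,q)\ge\eta/8$, and Lemma 1 gives $d(p,q)^2\ge(\eta/8)^3/3$. ∎

### 4.3. Unrestricted context effects

Under the CDM, a single individual can hold the entire tournament as a set of strong preferences.

**Theorem 3.** *For every Condorcet-consistent rule defined on CDM groups, there is a constant $c>0$ such that the following holds. For every $\varepsilon\in(0,1]$, some intervention on a single CDM individual has $\delta\le\varepsilon$ and $W_{\rm b}(p,q)\ge c$.*

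*Proof.* Consider groups consisting of one CDM individual $a$ who picks the winner of each pair with probability at least $7/8$. Let $\psi_y(p)=\sum_xp(x)\Pr(a\gets x\mid\{x,y\})$, again reading $1/2$ when $x=y$. Then $|g_a(y)|=|\psi_y(p)-\psi_y(q)|$.

An $\eta$-upset with $\eta\le1/8$ and Condorcet winner $y$ has $\psi_y(q)=1/2$ and $\psi_y(p)\le1/8+\eta\le1/4$. If these groups admit upsets for arbitrarily small $\eta$, we are done. Otherwise, fix $\eta\in(0,1/8]$ for which they admit none, and let $K=\lceil2/\varepsilon\rceil$.

Set $\rho_a(z,x)=R$ if $x$ beats $z$ in $\mathcal T_{K,r}$, and set all other pulls and all utilities to zero. For large $R$, the loser of each pair is chosen with probability at most $\eta/8$. The intervention and item $y$ from Lemma 2 satisfy $\delta\le\varepsilon$ and

$$\psi_y(p)\ge\frac{p(N)}2>\frac\eta2,\qquad\psi_y(q)\le q(B)+\frac\eta8\le\frac{3\eta}8.$$

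Hence $W_{\rm b}(p,q)\ge\eta/8$. ∎

## 5. A decision rule with the optimal rate

We now match the percentile bound of Theorem 1 for all ranking models. By Theorem 2, the rule must look beyond pairs.

For a lottery $p$ and an item $x$, define

$$T(x,p)=\sum_{y,z}p(y)p(z)\,\frac{\pi(x\mid\{x,y,z\})}{1+\mathbf1[y=x]+\mathbf1[z=x]}.$$

This is the probability that a random voter picks $x$ over two independent draws from $p$, with ties among copies of an item broken uniformly. Equivalently, it is the mean of $P^2$ over a random voter and a uniform point in the interval of $x$. The *score* of $x$ against $p$ is

$$s_p(x)=(Mp)(x)+3T(x,p)\in[-1,4].$$

Skew-symmetry of $M$ and the identity $\int P^2\,dP=1/3$ give

$$\langle p,s_p\rangle=1.\tag{2}$$

**Definition 2.** The *triple rule* $F^\star$ selects from $S$ the lottery $p$ on $S$ that satisfies $s_p(x)\le1$ for every $x\in S$.

By (2), every item in the support of this lottery has score exactly $1$. The majority term will make the rule Condorcet-consistent. The next lemma shows that the triple term measures the percentile shift exactly. Its integral identity is essentially Lehmann's (1951).

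**Lemma 3.** *Under a ranking model, all lotteries $p,q$ satisfy*

$$\langle q,s_p\rangle+\langle p,s_q\rangle=2+3d(p,q)^2.$$

*Proof.* The majority terms cancel by skew-symmetry. What remains is three times the expectation of $\int P^2\,dQ+\int Q^2\,dP$. Fix a ranking and let $G=P-Q$, so that $P^2-Q^2=2HG$. Since $\int P^2\,dP=\int Q^2\,dQ=1/3$,

$$\int P^2\,dQ+\int Q^2\,dP-\frac23=-\int(P^2-Q^2)\,dG=-\int H\,d(G^2)=\int G^2\,dH.$$

The last step is integration by parts, using that $G$ vanishes at both ends. ∎

This yields our main result.

**Theorem 4.** *Under a ranking model, $F^\star(S)$ exists and is unique for every nonempty $S$. Every intervention against $F^\star$ satisfies*

$$d(p,q)\le\sqrt\delta,\qquad W_{\rm b}(p,q)\le W(p,q)\le(3\delta)^{1/3}.$$

*Proof.* Map each lottery $p$ on $S$ to the set of lotteries supported on the maximizers of $s_p$ in $S$. These sets are nonempty and convex, and the map has a closed graph because $s_p$ is continuous in $p$. Kakutani's theorem gives a fixed point. By (2), its maximum score is $1$, which proves existence.

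If two lotteries $p,q$ on $S$ both satisfy Definition 2, then Lemma 3 gives $2+3d(p,q)^2\le2$. Hence $d(p,q)=0$, and $p=q$ by Lemma 1.

Now let $p=F^\star(C\cup Z)$ and $q=F^\star(C)$. Since $s_p\le1$ on $C$, we have $\langle q,s_p\rangle\le1$. Since $s_q\le1$ on $C$ and $s_q\le4$ on $Z$, we have $\langle p,s_q\rangle\le1+3\delta$. Lemma 3 gives $d(p,q)^2\le\delta$. The remaining bounds follow from Lemma 1 and (1). ∎

Theorem 4 limits the joint-decision analogues of Tomlinson and Benson's three objectives. Promotion corresponds to raising the probability that an item is selected. For agreement and disagreement, give each voter any utility in $[0,1]$ that respects their ranking. Define the *discord* of a lottery to be the mean absolute difference between the expected utilities of two independent voters.

**Corollary 1.** *Under a ranking model and the triple rule, an intervention changes the probability of any item by at most $(12\delta)^{1/3}$ and changes discord by at most $2(3\delta)^{1/3}$. Moreover, whenever $|S|\ge2$,*

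$$\sum_{z\in S}d\big(F^\star(S),F^\star(S\setminus\{z\})\big)^2\le1.$$

*Proof.* The first claim follows from Lemma 1. For the second, each voter's expected utility changes by at most that voter's $\kappa$, so discord changes by at most $2W(p,q)$. For the third, the term indexed by $z$ is at most $F^\star(S)(z)$. ∎

The rule treats individuals and items symmetrically by construction. It also has the following standard properties.

**Theorem 5.** *Under a ranking model, the triple rule satisfies the following for every $S$.*

1. *(Condorcet and Smith consistency.) If every item of a nonempty $X\subseteq S$ beats every item of $S\setminus X$, then $F^\star(S)=F^\star(X)$.*
2. *(Pareto efficiency.) If $x,y\in S$ and a random voter ranks $x$ above $y$ with probability one, then $F^\star(S)(y)=0$.*
3. *(Clone-proofness.) Suppose that a random voter ranks the items of $X\subseteq S$ consecutively within $S$, with probability one. Then deleting all but one item of $X$ leaves the probability of every item of $S\setminus X$ unchanged.*

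*Proof.* (1) Let $q=F^\star(X)$ and $y\in S\setminus X$. Then $(Mq)(y)=-1$. To be picked over two draws, $y$ must be ranked above the first, so

$$T(y,q)\le\sum_{x\in X}q(x)\,\pi(y\mid\{x,y\})<\tfrac12.$$

Thus $s_q(y)<1/2$, and $q$ satisfies Definition 2 on $S$.

(2) Let $p=F^\star(S)$. We have $M(x,z)\ge M(y,z)$ for all $z$, with a gap of $1$ at $z=y$. Also, $T(x,p)\ge T(y,p)$ because $P$ is nondecreasing. Hence $s_p(x)\ge s_p(y)+p(y)$. If $p(y)>0$, then $s_p(y)=1$ and $s_p(x)>1$, a contradiction.

(3) Let $p=F^\star(S)$, let $x_0$ be the retained item, and form $p'$ by moving all the probability of $X$ to $x_0$. If $p(X)=0$, then $p'=p$ satisfies Definition 2 on the smaller set. Suppose that $p(X)>0$. Each $y\in S\setminus X$ compares identically with all items of $X$, so $s_{p'}(y)=s_p(y)$. These scores are at most $1$, and they equal $1$ on the support. Equation (2) then forces $s_{p'}(x_0)=1$, so $p'$ again satisfies Definition 2. ∎

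**Computing the rule.** Lemma 3 also shows that multiplicative weights approximates the rule.

> **Algorithm 1.** Approximating $F^\star(S)$.
>
> **Input:** a set $S$ with $|S|\ge2$, the shares on its two- and three-item subsets, and $\varepsilon\in(0,1)$.
>
> 1. Set $J=\lceil13\varepsilon^{-6}\ln|S|\rceil$ and $\lambda=\frac15\sqrt{8\ln|S|/J}$. Let $p_1$ be uniform on $S$.
> 2. For $t=1,\dots,J-1$, set $p_{t+1}(x)\propto p_t(x)\exp(\lambda s_{p_t}(x))$.
> 3. Return $\hat p=\frac1J\sum_{t=1}^Jp_t$.

**Theorem 6.** *Under a ranking model, Algorithm 1 uses $O(\varepsilon^{-6}|S|^3\log|S|)$ arithmetic operations and exponentials. Its output satisfies $W(\hat p,F^\star(S))\le\varepsilon$, so every item's probability is accurate to within $2\varepsilon$.*

*Proof.* Each round takes $O(|S|^3)$ operations. Let $q=F^\star(S)$. For any $J$ gain vectors with entries in an interval of length $5$, exponential weights with this $\lambda$ has total regret at most $5\sqrt{J\ln|S|/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). By (2),

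$$\frac1J\sum_t\big(\langle q,s_{p_t}\rangle-1\big)\le5\sqrt{\frac{\ln|S|}{2J}}\le\varepsilon^3.$$

Since $\langle p_t,s_q\rangle\le1$, Lemmas 3 and 1 show that the $t$th summand is at least $3d(p_t,q)^2\ge W(p_t,q)^3$. The function $W(\cdot,q)^3$ is convex, so $W(\hat p,q)\le\varepsilon$. Lemma 1 gives the last claim. ∎

### 5.1. Weaker guarantees for arbitrary choice models

Theorems 2 and 3 leave room for two weaker defenses. A rule can protect single items, or it can accept a dependence on $|C|$. Both are possible with pairwise shares alone and under any choice model. The method is to regularize the majority game, much as in quantal response equilibrium (McKelvey and Palfrey, 1995).

Let $\varphi$ be continuous and strictly increasing on $[0,1]$, with $\varphi(0)=0$ and $\varphi(1)\le1$. Put $f_p(x)=(Mp)(x)-\varphi(p(x))$. Define $F_\varphi(S)$ to be the lottery $p$ supported on the maximizers of $f_p$ in $S$.

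**Proposition 1.** *Under any choice model, $F_\varphi$ is well defined, pairwise, and Condorcet-consistent. Furthermore:*

1. *If $\varphi(t)=t$, every intervention has $\|p-q\|_2\le\sqrt{2\delta}$.*
2. *Fix an integer $k\ge1$, and let $L=\ln(1+k)$ and $\varphi(t)=\ln(1+kt)/(2L)$. Every intervention with $|C|\le k$ has $\|p-q\|_1\le(2+15L)\delta$, whatever the size of $Z$.*

*Proof.* Existence follows from Kakutani's theorem as before. Skew-symmetry gives

$$\langle f_q-f_p,p-q\rangle=\langle\varphi(p)-\varphi(q),p-q\rangle,\tag{3}$$

where $\varphi$ acts coordinatewise. For two solutions on the same set, the left side is at most zero, so they coincide. At the point mass on a Condorcet winner, the winner has $f$-value $-\varphi(1)\ge-1$ and all other items have value $-1$. That point mass is therefore the solution.

(1) We have $\langle f_p,q-p\rangle\le0$. On $C$, $f_q\le\langle f_q,q\rangle$. On $Z$, $f_q\le1\le\langle f_q,q\rangle+2$. Hence $\langle f_q,p-q\rangle\le2\delta$, and (3) gives $\|p-q\|_2^2\le2\delta$.

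(2) The case $\delta=1$ is trivial. Otherwise, let $\bar p$ be $p$ conditioned on $C$, and let $e=q-\bar p$. Note that $\|p-\bar p\|_1=2\delta$. Since $\bar p$ is supported on maximizers of $f_p$, we have $\langle f_p,e\rangle\le0\le\langle f_q,e\rangle$. Using $\langle Me,e\rangle=0$, we get

$$\langle\varphi(q)-\varphi(p),e\rangle\le\langle M(q-p),e\rangle=\langle M(\bar p-p),e\rangle\le2\delta\|e\|_1.$$

By concavity, $0\le\varphi(\bar p)-\varphi(p)\le\delta/2$ on $C$. Since $\varphi'(t)=1/(2L(t+1/k))$, the Cauchy–Schwarz inequality yields

$$\frac52\,\delta\|e\|_1\ge\langle\varphi(q)-\varphi(\bar p),e\rangle\ge\sum_{x\in C}\frac{e(x)^2}{2L\,(q(x)+\bar p(x)+1/k)}\ge\frac{\|e\|_1^2}{6L}.$$

Thus $\|e\|_1\le15L\delta$, and the triangle inequality completes the proof. ∎

The second rule has no $\frac15$-upsets. In such an upset, the Condorcet winner $y$ would have $f_p(y)\ge\frac35-\frac12>0\ge\langle f_p,p\rangle$, which is impossible. Among rules with no $\frac15$-upsets, the order $\log k$ is optimal. For large $k$, apply Lemma 2 with $\eta=1/5$ and the largest $K$ satisfying $K\cdot40^K\le k$. It gives an intervention with $|C|\le k$ and $\delta=O(1/\log k)$ that moves probability at least $3/20$.

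## 6. Discussion

Under ranking models, a group can respect majorities and still ensure that alternatives with little chance of winning have little influence. The best possible rate for the percentile shift is $\sqrt\delta$. Pairwise shares cannot provide any size-independent rate, while shares on triples attain the best one. The results also separate the four models of Tomlinson and Benson. The benchmark shift can be controlled uniformly under the multinomial logit, nested logit, and elimination-by-aspects, but not under the CDM.

Our guarantees concern the group's joint decision and assume that individuals report their choices sincerely. The shifts are averages over voters, so a small subgroup may be affected more. We have also not determined the optimal rate for the welfare shift: Theorems 1 and 4 place its exponent between $1/3$ and $1/2$.
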